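\documentclass[a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\sH}{\mathsf H}
\newcommand{\sP}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\avg}{avg}

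\begin{document}

\title[Depth and Hilbert weights]{On the depth of ReLU networks with Hilbert weights
\\\footnotesize{Any number of square-integrable layers replaces exactly one layer of a neural tree}}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
E and Wojtowytsch associated with infinitely wide ReLU networks the neural tree spaces $\W^\ell$, which are defined by the path-norm, and the smaller spaces of networks with square-integrable weights, in which weight decay and gradient flow operate. We ask whether additional depth closes the gap between the two, and show that it does not in any dimension $d\geq2$. Some network with two hidden layers and finite path-norm cannot be represented with square-integrable weights at any depth. Some network with three hidden layers is not even a mixture of such representations. In general, if $j$ tree layers are placed on top of networks with $L$ square-integrable layers, the resulting space contains $\W^\ell$ if and only if $\ell\leq j+1$, whatever the value of $L$. The same holds for every superlinear integrability condition on the weights.

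The proof rests on a regularity property of neural trees: their blow-ups at a point trace a curve of finite length in the uniform norm.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

When the width of a neural network is unrestricted, what it can express is decided by the way in which its weights are measured. Two measures are common for ReLU networks. The path-norm sums the absolute products of the weights along all paths. Weight decay sums their squares, which by homogeneity amounts to controlling the product of the Frobenius norms of the layers. For one hidden layer, both lead to Barron space \cite{NTS,Bach}.

For $L$ hidden layers, E and Wojtowytsch \cite{EW} introduced three spaces
\begin{equation}\label{eq chain}
\W^L_\pi\ \subseteq\ X^L\ \subseteq\ \W^L .
\end{equation}
The neural tree space $\W^L$ consists of the limits of networks with bounded path-norm. The space $X^L$ consists of the networks of finite path-norm whose layers are indexed by the unit interval. In the multi-layer space $\W^L_\pi$, the weights are in addition square-integrable (`Hilbert weights'). The largest space is suited to approximation theory, and the smallest one carries the gradient flow. It was left open in \cite{EW} whether the inclusions are strict.

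Since depth can be chosen freely in practice, a strict inclusion at equal depth might be harmless. A tree which has no Hilbert weights at its own depth could acquire them in a deeper network, where intermediate results can be reused. We therefore ask:

\begin{quote}
\emph{Can additional depth pay for square-integrable weights? How many layers of a neural tree can be replaced by sufficiently many layers with Hilbert weights?}
\end{quote}

We have not found this question in the literature. The spaces with Hilbert weights have been studied as neural Hilbert ladders \cite{Chen} and as the native spaces of weight decay \cite{OP}. They are quasi-Banach spaces, and under suitable hypotheses their unit balls are not convex \cite{OP}. Their inclusion in the tree spaces is revisited in \cite{NN}, where it is also shown that the tree spaces do not grow with depth if $d=1$. The separation results we know for unrestricted width compare one hidden layer with two or more \cite{OWSS,POWSS,Chen,OP,YZconj}. The hierarchy of \cite{Safran} concerns width rather than norms.

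The answer is `exactly one' in every dimension $d\geq2$. More precisely, we prove the following.

\begin{enumerate}
\item There is a countably wide network with two hidden layers and finite path-norm which lies in $\W^L_\pi$ for no $L$. In particular, the first inclusion in \eqref{eq chain} is strict for all $L\geq2$.
\item For two hidden layers, the path-norm is equivalent to the convex envelope of the product of the $L^2$-norms. For three hidden layers this fails, even if the envelope is taken at a greater depth.
\item If $j\geq0$ tree layers are placed on top of networks with $L\geq1$ hidden layers and Hilbert weights, the resulting space contains $\W^\ell$ if and only if $\ell\leq j+1$.
\end{enumerate}

The exponent $2$ plays no role. It may be replaced by any $q>1$, and even by any superlinear integrability condition. For finite networks, the gap between the path-norm and the product of the Frobenius norms is polynomial in the number of neurons.

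The proof examines a function near one point, along many rays and at many scales. We show that the total change of its blow-ups over all scales is bounded by depth times path-norm. The neurons of a tree may spend this budget on disjoint sets of scales. The neurons in a layer with Hilbert weights cannot: their changes have a common summable majorant, up to a small error. Such a layer can therefore be subsampled, and any fixed number of such layers produces only few patterns on a suitable grid of scales and rays. A tree layer can be subsampled as well, but only by passing to a finer level of the grid. On a grid with the right number of levels, a tree with $j+2$ hidden layers produces every pattern, and the space in (3) does not.

Section \ref{section hybrid} defines the spaces and states the main theorem. Blow-ups are studied in Section \ref{section blow-up} and subsampling in Section \ref{section compression}. The proof is completed in Section \ref{section separation}. Section \ref{section training} draws consequences for training, and Section \ref{section conclusion} lists open questions.

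\subsection{Conventions and notation}
Throughout, $d\geq2$, $K=[0,1]^d$ and $\sigma(z)=\max\{z,0\}$. Functions are defined on $K$, closures are taken in $C^0(K)$, and Lipschitz constants refer to the $\ell^\infty$-norm. Depth is the number of hidden layers. We write $\avg$ for the mean over a finite set.

The \emph{path-norm proxy} of a finite network is the sum of the absolute products of the weights along all paths from the input $(x,1)$ to the output. The unit ball of $\W^\ell$ is the closure of the networks of depth $\ell$ with path-norm proxy at most $1$ \cite[Section 3]{EW}.

We denote by $Y^\ell$ the space of sums $\sum_nf_n$ of finite networks of depth $\ell$ with summable path-norm proxies, normed by the infimum of that sum. It is a Banach space and embeds continuously into $C^0(K)$. Its elements are countably wide networks. Assigning disjoint intervals to their neurons shows that $Y^\ell\subseteq X^\ell$. The identity $f=\sigma(f)-\sigma(-f)$ gives $Y^\ell\subseteq Y^{\ell+1}$.

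\section{Hybrid spaces}\label{section hybrid}

\subsection{Layers with uniformly integrable weights}

A network over measure spaces $(\Omega_\ell,\pi^\ell)$ is given by
\begin{equation}\label{eq network}
z^1_\omega=\int a^0_{\omega\eta}\,x_\eta\,\pi^0(\d\eta),\qquad
z^{\ell+1}_\omega=\int a^\ell_{\omega\eta}\,\sigma(z^\ell_\eta)\,\pi^\ell(\d\eta),\qquad
f_a=\int a^L_\eta\,\sigma(z^L_\eta)\,\pi^L(\d\eta),
\end{equation}
where $\pi^0$ is the uniform distribution on the $d+1$ coordinates of $(x,1)$. As in \cite[Section 4.2]{EW}, let $Q_L(f)$ be the infimum of $\prod_{\ell=0}^L\|a^\ell\|_{L^2}$ over all representations of $f$ on probability spaces, and let $\W^L_\pi=\{Q_L<\infty\}$. We work with a more general class, in which biases are free.

\begin{definition}
A \emph{gauge} is a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(1)=1$ such that $\tau(A):=A/\Phi(A)\to0$ as $A\to\infty$.

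The only \emph{$\Phi$-layer of depth $0$} is the set $\T^0$ of $1$-Lipschitz affine functions. Let $(\Omega,\pi)$ be a probability space and $(g_\omega)_{\omega\in\Omega}$ a measurable family of functions which all belong to one $\Phi$-layer of depth $\ell$. Then
\begin{equation}\label{eq layer}
\cE=\left\{c+\int a_\omega\,\big[\sigma(g_\omega)-\sigma(g_\omega(0))\big]\,\pi(\d\omega)\ \bigg|\ c\in\R,\ \int\Phi(|a|)\,\d\pi\leq1\right\}
\end{equation}
is a \emph{$\Phi$-layer of depth $\ell+1$}. We denote by $\Q^L_\Phi$ the union of all $\Phi$-layers of depth $L$.
\end{definition}

By Jensen's inequality and the monotonicity of $\Phi(t)/t$, the weights in \eqref{eq layer} satisfy
\begin{equation}\label{eq ui}
\int|a|\,\d\pi\leq1,\qquad\int_{\{|a|>A\}}|a|\,\d\pi\leq\tau(A)\quad\text{for }A\geq1.
\end{equation}

\begin{lemma}\label{lemma normal form}
Let $1<q<\infty$ with conjugate exponent $q'$, and let $\Phi(t)=t^q$. For a network \eqref{eq network}, let $r^\ell_\omega$ be the norm of $\eta\mapsto a^\ell_{\omega\eta}$ in $L^q(\pi^\ell)$. If
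\[
\|a^L\|_{L^q}\prod_{\ell=0}^{L-1}\|r^\ell\|_{L^{q'}}\leq1,
\]
then $f_a\in\Q^L_\Phi$.
\end{lemma}

\begin{proof}
If a factor vanishes, then $f_a$ is constant. Otherwise we rescale the layers so that $\|r^\ell\|_{L^{q'}}=1$ for $\ell<L$. We claim that the functions $z^{\ell+1}_\omega/r^\ell_\omega$ with $0<r^\ell_\omega<\infty$ belong to one $\Phi$-layer of depth $\ell$. For $\ell=0$ this is H\"older's inequality.

For the induction step, write $r=r^{\ell-1}$ and $g_\eta=z^\ell_\eta/r_\eta$, and let $\pi$ be the probability measure $r^{q'}\pi^\ell$. Neurons with $r_\eta=0$ are constant. Hence, up to an additive constant,
\[
\int a_\eta\,\sigma(z^\ell_\eta)\,\pi^\ell(\d\eta)=\int a_\eta\,r_\eta^{1-q'}\,\sigma(g_\eta)\,\pi(\d\eta).
\]
Since $q+q'=qq'$, we have $\int|a\,r^{1-q'}|^q\,\d\pi\leq\int|a|^q\,\d\pi^\ell$. This proves the claim, and the same computation applies to the output.
\end{proof}

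\begin{remark}\label{remark frobenius}
For $q=2$, the product in Lemma \ref{lemma normal form} is $\prod_\ell\|a^\ell\|_{L^2}$, and \eqref{eq layer} is Chen's ladder of Hilbert spaces \cite{Chen} with free biases. For general $q$ we obtain group norms as in \cite{NTS}. The proof also allows counting measures and biases in the hidden layers. Thus a finite network with weight matrices $W^0,\dots,W^L$ and arbitrary biases lies in $\sqrt d\,\prod_\ell\|W^\ell\|_F\cdot\Q^L_\Phi$ for $\Phi(t)=t^2$.
\end{remark}

\subsection{Neural trees on top of such layers}

For a class $\F$ of $1$-Lipschitz functions, let $\B(\F)$ be the closure of
\[
\Big\{c+\sum_{s=1}^na_s\,\sigma(g_s)\ \Big|\ n\geq1,\ c\in\R,\ g_s\in\F,\ \sum_s|a_s|\leq1\Big\}.
\]
This is the generalized Barron construction of \cite[Section 2]{EW} with a free bias. The class $\T^\ell=\B^\ell(\T^0)$ contains the unit ball of $\W^\ell$.

\begin{definition}
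For $j\geq0$ and $L\geq1$ we set
\[
\F^{j,L}_\Phi=\B^j\big(\overline{\Q^L_\Phi}\big),\qquad\W^{j,L}_\Phi=\bigcup_{t>0}t\,\F^{j,L}_\Phi,
\]
and call $\W^{j,L}_\Phi$ a \emph{hybrid space}.
\end{definition}

Every neuron of the lowest tree layer may use its own network from $\Q^L_\Phi$. By \eqref{eq ui}, the integral in \eqref{eq layer} lies in the closed absolutely convex hull of the functions in brackets. Therefore
\begin{equation}\label{eq inclusions}
\Q^{L+1}_\Phi\subseteq\B(\Q^L_\Phi),\qquad\F^{j,L}_\Phi\subseteq\T^{j+L}.
\end{equation}

\begin{theorem}[Separation Theorem]\label{main theorem}
Let $d\geq2$ and $j\geq0$, and let $\Phi$ be a gauge.
\begin{enumerate}
\item $\W^{j+1}\subseteq\W^{j,L}_\Phi$ for every $L\geq1$.
\item The functions in $Y^{j+2}$ which lie in $\W^{j,L}_\Phi$ for some $L$ form a meagre subset of $Y^{j+2}$. In particular,
\[
\W^{j+2}\not\subseteq\bigcup_{L\geq1}\W^{j,L}_\Phi.
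\]
\item Let $\Phi(t)=t^q$ with $q>1$, and let $L\geq1$. There is $c=c(j,L,q)>0$ such that, for all large $n$, some network with $j+2$ hidden layers, at most $n$ neurons and path-norm proxy at most $1$ does not lie in $n^c\,\F^{j,L}_\Phi$.
\end{enumerate}
\end{theorem}

The theorem is proved in Section \ref{section separation}. For the spaces of \cite{EW}, it has the following consequences.

\begin{corollary}\label{corollary spaces}
Let $d\geq2$.
\begin{enumerate}
\item Some $f\in Y^2$ satisfies $Q_L(f)=\infty$ for all $L$. In particular, $\W^L_\pi\neq X^L$ for all $L\geq2$.
\item For $L\geq2$, let $E^L$ be the closed convex hull of $\{Q_L\leq1\}$. The unit ball of $\W^2$ lies between $E^2$ and $\sqrt{d+1}\,E^2$. However, some $f\in Y^3$ lies in $tE^L$ for no $t$ and no $L$.
\item $\W^\ell\neq\W^{\ell+1}$ for all $\ell\geq1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Phi(t)=t^2$. By Lemma \ref{lemma normal form} and \eqref{eq inclusions}, we have $\W^L_\pi\subseteq\W^{0,L}_\Phi$ and $E^L\subseteq\F^{1,L-1}_\Phi$. So the negative statements follow from Theorem \ref{main theorem} with $j=0$, $j=1$ and $j=\ell-1$ respectively.

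The path-norm is at most $Q_2$ by \cite[Section 4.2]{EW}. Conversely, the unit ball of $\W^2$ is the closed convex hull of the functions $\pm\sigma(g)$, where $g=\sum_sa_s\,\sigma(w_s^T(x,1))$ with $\sum_s|a_s|=1$ and $|w_s|_{\ell^1}\leq1$. Give neuron $s$ the mass $|a_s|$, the outer weight $\operatorname{sign}a_s$ and the inner weights $(d+1)w_s$. This shows that $Q_2(\pm\sigma(g))\leq\sqrt{d+1}$.
\end{proof}

\begin{remark}
The assumption $d\geq2$ is necessary, since for $d=1$ all tree spaces coincide with Barron space \cite{NN}. The theorem does not say that the hybrid spaces are independent of $L$. For instance, $\W^2_\pi$ contains finite networks which are not Barron functions \cite{OWSS,EW}.
\end{remark}

\section{Blow-ups of multi-layer functions}\label{section blow-up}

For an integer $k\geq0$ and $\theta\in[0,1]$, set
\[
x_{k,\theta}=2^{-k}(1,\theta,0,\dots,0),\qquad Tg(k,\theta)=2^k\big[g(x_{k,\theta})-g(0)\big].
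\]
Thus $Tg(k,\cdot)$ is the blow-up of $g$ at the origin at scale $2^{-k}$. We measure its change from one scale to the next by
\[
D_kg=\sup_{\theta\in[0,1]}\big|Tg(k+1,\theta)-Tg(k,\theta)\big|.
\]

Let $g$ be $1$-Lipschitz. Then $|Tg|\leq1$, and $Tg$ is $1$-Lipschitz in $\theta$. Let $b_k$ be the number $2^kg(0)$, truncated to $[-1,1]$. By the homogeneity of $\sigma$,
\begin{equation}\label{eq relu blow-up}
T\sigma(g)(k,\theta)=\psi\big(b_k,Tg(k,\theta)\big),\qquad\psi(b,u):=\sigma(b+u)-\sigma(b).
\end{equation}
The truncation is harmless because, for $|u|\leq1$, we have $\psi(b,u)=u$ if $b\geq1$ and $\psi(b,u)=0$ if $b\leq-1$. The function $\psi$ is $1$-Lipschitz in each variable, and $\psi(0,u)=\sigma(u)$.

\subsection{Finite length}

\begin{lemma}\label{lemma length}
Let $g\in\T^\ell$. Then
\begin{enumerate}
\item $g$ is the difference of two convex $1$-Lipschitz functions, and
\item $\sum_{k=0}^\infty D_kg\leq\ell$.
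\end{enumerate}
\end{lemma}

\begin{proof}
Both properties hold on $\T^0$. They are preserved by adding constants, by absolutely convex combinations and by uniform limits (for the first one, use the Arzel\`a--Ascoli theorem). It remains to consider the activation.

The first property passes from $g=g_1-g_2$ to $\sigma(g)=\max\{g_1,g_2\}-g_2$. For the second one, \eqref{eq relu blow-up} gives
\[
D_k\sigma(g)\leq D_kg+|b_{k+1}-b_k|.
\]
The sequence $b_k$ is monotone and stays in $[0,1]$ or in $[-1,0]$. So the activation increases the sum by at most $1$.
\end{proof}

The first property is standard, and the resulting control of second derivatives along lines is also exploited in \cite{NN}. The second one does not follow from it.

\begin{example}
Let $c_m=\sum_{\mu\geq m}\mu^{-2}$. List the tangents to $\theta^2+c_m$ at $\theta=\frac1m,\frac2m,\dots,1$ in order of increasing $m$, and call them $l_1,l_2,\dots$. At its point of tangency, each exceeds all later ones by at least $m^{-2}$. Hence the functions $\varphi_n=\sup_{n'\geq n}l_{n'}$ satisfy $\sum_n\|\varphi_n-\varphi_{n+1}\|_\infty\geq\sum_m1/m=\infty$. The function
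\[
g(x)=\sup_n\big[l_n(0)\,x_1+l_n'\,x_2-4^{-n^2}\big]
\]
is convex and Lipschitz, and $|Tg(2n^2-2n,\cdot)-\varphi_n|\leq4^{-n}$ for $n\geq3$. Thus $\sum_kD_kg=\infty$, and $g$ lies in no neural tree space. Nested convex sets with non-summable Hausdorff distances are used in a similar way in \cite{BDLM}.
\end{example}

\subsection{A common majorant}

The next lemma is the only place where the second inequality in \eqref{eq ui} is used.

\begin{lemma}\label{lemma majorant}
For every $\Phi$-layer $\cE$ of depth $\ell$ there are numbers $\lambda_k\geq0$ such that
\[
\sum_k\lambda_k\leq\ell\qquad\text{and}\qquad\sum_k\big(D_kg-A\lambda_k\big)_+\leq\ell\,\tau(A)\quad\text{for all }g\in\cE,\ A\geq1.
\]
\end{lemma}

\begin{proof}
For $\ell=0$, take $\lambda_k=0$. Otherwise $\cE$ has the form \eqref{eq layer} with $\sigma(g_\omega)\in\T^\ell$. Set $\lambda_k=\int D_k\sigma(g_\omega)\,\pi(\d\omega)$. If $g\in\cE$ has the weight $a$, then
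\[
D_kg\leq A\lambda_k+\int_{\{|a|>A\}}|a_\omega|\,D_k\sigma(g_\omega)\,\pi(\d\omega).
\]
Sum over $k$, and apply Lemma \ref{lemma length} and \eqref{eq ui}.
\end{proof}

\section{Compression on a multi-scale grid}\label{section compression}

We combine two classical tools. The first is Maurey's sampling argument \cite{Barron}, which has been applied to deep networks in \cite{BK,EW}. The second is the counting of activation patterns, as in bounds on the VC-dimension \cite{AB}. The alternation between the two variables in the grid below is modelled on round elimination in communication complexity \cite{MNSW}.

\subsection{The grid}

Fix $j\geq0$ and powers of two $R_0,\dots,R_{j+1}\geq2$ such that
\begin{equation}\label{eq radices}
R_0=R_1\geq8,\qquad R_i\geq2R_{i+1}\quad\text{for }1\leq i\leq j.
\end{equation}
Set
\[
N_i=R_iR_{i+1}\cdots R_{j+1},\qquad N_{j+2}=1,\qquad N=N_0,\qquad p=N^4.
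\]

\textbf{Scales.} We use the scales $k=0,\dots,p-1$ and expand them as
\[
k=\nu N_1+\sum_{i=1}^{j+1}k_iN_{i+1},\qquad k_i\in\{0,\dots,R_i-1\}.
\]
For odd $i$, a \emph{cell of level $i$} is the set of scales with given $\nu,k_1,\dots,k_i$. There are $p/N_{i+1}$ such cells, and each is an interval of integers.

\textbf{Rays.} For even $i\in\{0,\dots,j+1\}$, set $m_i=R_0R_2\cdots R_i$ and $h_i=m_iN_{i+1}/p$. We use the slopes in
\[
\Theta=\Big\{\sum_{i\text{ even}}\theta_ih_i\ \Big|\ \theta_i\in\{0,\dots,R_i-1\}\Big\}.
\]
For even $i$, a \emph{cell of level $i$} is the set of slopes with given $\theta_0,\theta_2,\dots,\theta_i$. There are $m_i$ such cells.

Since $h_{i+2}=h_i/R_{i+1}$, we have $R_{i+2}h_{i+2}\leq h_i/2$. By downward induction on $i$, a cell of level $i$ has diameter at most $h_i/2$. Consequently the cells of level $i$ are ordered lexicographically and separated by gaps of length at least $h_i/2$. Moreover $\max\Theta\leq R_0h_0\leq N^{-2}$.

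\textbf{Blocks.} The \emph{grid} is $\{0,\dots,p-1\}\times\Theta$. The \emph{$i$-th digit} of a grid point is $k_i$ for odd $i$ and $\theta_i$ for even $i$. A \emph{period} consists of the grid points with given $\nu$. A \emph{block} consists of the grid points with given $\nu$ and given $k_2,k_4,\dots$. The digits identify every block with
\[
I=\prod_{i=0}^{j+1}\{0,\dots,R_i-1\},\qquad|I|=N.
\]
We call functions on the grid \emph{arrays} and set
\[
\|u\|=\sum_{k<p}\ \avg_{\theta\in\Theta}|u(k,\theta)|,\qquad\|u\|_2^2=p\sum_{k<p}\ \avg_{\theta\in\Theta}|u(k,\theta)|^2,
\]
so that $\|u\|\leq\|u\|_2$. For $\cC\subseteq\R^I$, let $\dist(u,\cC)$ be the infimum of $\|u-c\|$ over all arrays $c$ whose restriction to each block belongs to $\cC$. Different blocks may use different elements of $\cC$.

\subsection{Thin sets}

\begin{definition}
A set $\cC\subseteq\R^I$ is \emph{$\alpha$-thin} if it is a non-empty union of at most $e^{\alpha N}$ linear subspaces of dimension at most $\alpha N$. A class $\F$ of functions is \emph{$\alpha$-compressible} if there is an $\alpha$-thin set $\cC$ such that $\dist(Tg,\cC)\leq\alpha$ for all $g\in\F$.
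\end{definition}

Linear images of $\alpha$-thin sets are $\alpha$-thin. The Minkowski sum of an $\alpha$-thin set and an $\alpha'$-thin set is $(\alpha+\alpha')$-thin. If $\F$ is $\alpha$-compressible, then so is its closure, and $\F-\F$ is $2\alpha$-compressible. For affine $g$, the array $Tg$ does not depend on $k$. Hence
\begin{equation}\label{eq base}
\Q^0_\Phi=\T^0\text{ is }R_1^{-1}\text{-compressible.}
\end{equation}

\begin{lemma}\label{lemma thin}
Let $1/N\leq\alpha\leq1$, and let $\cC$ be $\alpha$-thin.
\begin{enumerate}
\item $\cC\cup\sigma(\cC)$ is contained in a $4\sqrt\alpha$-thin set $\cC^\sigma$.
\item If $\alpha\leq1/2000$, there is $\xi\in\{0,1\}^I$ such that $\avg_I|\xi-c|\geq1/8$ for all $c\in\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $c$ ranges over a subspace of dimension $D\leq\alpha N$, the sets $\{c>0\}\subseteq I$ form a class of VC-dimension at most $D$. By Sauer's lemma \cite[Chapter 3]{AB}, their number is at most
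\[
\sum_{s\leq D}\binom Ns\leq(e/\alpha)^{\alpha N}\leq e^{2\sqrt\alpha N}.
\]

\textbf{First claim.} Once the set $\{c>0\}$ is given, $\sigma$ acts as a coordinate projection. So $\cC\cup\sigma(\cC)$ is covered by at most $2e^{3\sqrt\alpha N}\leq e^{4\sqrt\alpha N}$ subspaces of dimension at most $\alpha N$.

\textbf{Second claim.} The sum of $\cC$ and the line of constant vectors is $2\alpha$-thin. Hence there are at most $e^{3\sqrt{2\alpha}N}<e^{N/8}$ vectors $1_{\{c>1/2\}}$ with $c\in\cC$. By Hoeffding's inequality, a uniformly random $\xi$ differs from a given one in at most $N/4$ places with probability at most $e^{-N/8}$. So some $\xi$ differs from each of them in more than $N/4$ places, and in those places $|\xi-c|\geq1/2$.
\end{proof}

\subsection{The activation and two filters}

The precise value of $g(0)$ matters in \eqref{eq relu blow-up} only at few scales, and there we may ignore the dependence on $\theta$.

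\begin{lemma}\label{lemma activation}
For every $1$-Lipschitz function $g$ there are arrays $u_g$ and $v_g$, depending measurably on $g$, such that
\begin{enumerate}
\item on each period, $u_g$ equals one of $Tg$, $\sigma(Tg)$ and $0$,
\item $v_g$ does not depend on $\theta$, and
\item $\|T\sigma(g)-u_g-v_g\|\leq3/N$.
\end{enumerate}
In particular, $\dist(u_g,\cC^\sigma)\leq\dist(Tg,\cC)$ for $\cC$ as in Lemma \ref{lemma thin}.
\end{lemma}

\begin{proof}
The scales with $p^{-2}<2^k|g(0)|<1$ are consecutive, and there are at most $8\log_2N$ of them. Call a period critical if it contains such a scale. Since $N\geq64$, the critical periods contain at most $2N_1+8\log_2N\leq2N$ scales. On them, set $u_g=0$ and $v_g(k)=T\sigma(g)(k,0)$. The pointwise error is at most $\max\Theta\leq N^{-2}$.

On every other period, set $v_g=0$. There, either $|b_k|\leq p^{-2}$ throughout, or $b_k=1$ throughout, or $b_k=-1$ throughout. Set $u_g=\sigma(Tg)$, $Tg$ or $0$ respectively. By \eqref{eq relu blow-up}, the pointwise error is at most $p^{-2}$.

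The total error is at most $2N\cdot N^{-2}+p\cdot p^{-2}\leq3/N$. The last statement holds because each block lies in one period and $\sigma$ is $1$-Lipschitz.
\end{proof}

Let $M$ be a power of two with $2\leq M\leq R_i$. An \emph{$i$-run} consists of $M$ points in a block which differ only in the $i$-th digit, and for which this digit takes the values $rM,\dots,rM+M-1$ for some integer $r$. We define an operator $\sP_i$ on each $i$-run as follows.
\begin{itemize}
\item For odd $i$, it replaces an array by its value at the first point of the run.
\item For even $i$, it interpolates affinely between the first and the last point of the run.
\end{itemize}
Set $\sH_i=\mathrm{Id}-\sP_i$. These operators act on all blocks by the same linear map of $\R^I$, and there $\sP_i$ has rank at most $2N/M$. We have $\|\sH_iu\|\leq2M\|u\|$. Operators of different parity act on different variables and therefore commute.

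For odd $i$, divide the scales into consecutive intervals of $MN_{i+1}$ integers, and let $J(k)$ be the one containing $k$. It contains the scales of the $i$-run through $(k,\theta)$ and lies within one period. Hence
\begin{equation}\label{eq odd filter}
|\sH_iTg(k,\theta)|,\ |\sH_iu_g(k,\theta)|\ \leq\sum_{k'\in J(k)}D_{k'}g\qquad\text{for odd }i.
\end{equation}

\begin{lemma}\label{lemma filter}
Let $g\in\T^\ell$, $1\leq i\leq j$ and $M\leq R_{i+1}$. Then
\[
\|\sH_i\sH_{i+1}Tg\|_2\leq4N_{i+1}\sqrt{\ell M^3}.
\]
\end{lemma}

\begin{proof}
Let $o$ be the odd and $e$ the even element of $\{i,i+1\}$. First consider a convex $1$-Lipschitz function $\varphi$ on $[0,1]$, and fix the digits $\theta_{i'}$ with $i'>e$. The remaining $m_e$ slopes split into $e$-runs, whose convex hulls are disjoint intervals of length less than $Mh_e$. On each run, $|\sH_e\varphi|$ is at most $Mh_e$ times the increase of $\varphi'$ over that interval. These increases add up to at most $2$, so
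\[
\avg_\Theta|\sH_e\varphi|\leq2M^2h_e/m_e=2M^2N_{e+1}/p.
\]

By Lemma \ref{lemma length}, each $Tg(k,\cdot)$ is a difference of two such functions. Let $w=\sH_o\sH_eTg=\sH_e\sH_oTg$. The first expression for $w$, and the second one together with \eqref{eq odd filter}, yield for every $k$
\[
\avg_\theta|w(k,\theta)|\leq\frac{8M^2N_{e+1}}p,\qquad\max_\theta|w(k,\theta)|\leq2\sum_{k'\in J(k)}D_{k'}g.
\]
Multiply the two bounds and sum over $k$. By Lemma \ref{lemma length},
\[
\|w\|_2^2\leq16\,\ell M^3N_{o+1}N_{e+1}\leq16\,\ell M^3N_{i+1}^2.\qedhere
\]
\end{proof}

\subsection{Adding a layer}

In both of the following lemmas, a filter splits an array into a part of low dimension and a part which can be subsampled. The bound in the first lemma does not involve $R_1$, which is why it can be iterated any fixed number of times once $R_1$ is large.

\begin{lemma}[Uniformly integrable layer]\label{lemma hilbert step}
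Assume that $\Q^\ell_\Phi$ is $\alpha$-compressible, where $1/N\leq\alpha\leq1$. Let $M\in[2,R_1]$ be a power of two, $A\geq1$, and $S$ a positive integer. Then $\Q^{\ell+1}_\Phi$ is $\alpha'$-compressible for
\begin{equation}\label{eq hilbert step}
\alpha'=\frac6M+\ell MN_2\left(2\tau(A)+\frac A{\sqrt S}\right)+(4S+2M)\sqrt\alpha.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cC$ be the thin set for $\Q^\ell_\Phi$. Let $U\subseteq\R^I$ be the space of vectors which do not depend on $\theta$, so that $\dim U\leq N/R_0\leq N/M$. The set
\[
\cC'=U+\range\sP_1+\sH_1\big(\underbrace{\cC^\sigma+\dots+\cC^\sigma}_{S\text{ terms}}\big)
\]
is $(3/M+4S\sqrt\alpha)$-thin.

Let $f\in\Q^{\ell+1}_\Phi$ be given as in \eqref{eq layer}, and write $u_\omega=u_{g_\omega}$. Then $Tf=\int a_\omega T\sigma(g_\omega)\,\d\pi$. By Lemma \ref{lemma activation}, $Tf$ is within $3/N$ of $u+v$, where $u=\int a_\omega u_\omega\,\d\pi$ and $v$ does not depend on $\theta$. Since $u=\sP_1u+\sH_1u$, it remains to approximate $\sH_1u$.

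\textbf{Truncation.} All $g_\omega$ lie in one $\Phi$-layer of depth $\ell$. Let $\lambda_k$ be its majorant from Lemma \ref{lemma majorant}, and set $\Lambda_k=\sum_{k'\in J(k)}\lambda_{k'}$, so that $\sum_k\Lambda_k\leq\ell MN_2$. Let $y_\omega(k,\theta)$ be $\sH_1u_\omega(k,\theta)$, truncated to $[-A\Lambda_k,A\Lambda_k]$. By \eqref{eq odd filter},
\[
\|\sH_1u_\omega-y_\omega\|\leq MN_2\sum_k(D_kg_\omega-A\lambda_k)_+\leq\ell MN_2\,\tau(A).
\]

\textbf{Sampling.} We may assume that $\|a\|_{L^1}>0$. Draw $\omega_1,\dots,\omega_S$ independently from $|a|\pi/\|a\|_{L^1}$, and set $\gamma_s=\|a\|_{L^1}\operatorname{sign}(a_{\omega_s})/S$. At the point $(k,\theta)$, the sum $\sum_s\gamma_sy_{\omega_s}$ has mean $\int a_\omega y_\omega\,\d\pi$ and variance at most $A^2\Lambda_k^2/S$. Its expected distance from the mean in the norm $\|\cdot\|$ is therefore at most $\ell MN_2A/\sqrt S$. Undoing the truncation, we find a sample with
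\[
\Big\|\sH_1u-\sum_{s=1}^S\gamma_s\,\sH_1u_{\omega_s}\Big\|\leq\ell MN_2\left(2\tau(A)+\frac A{\sqrt S}\right).
\]

Finally, $\dist(u_{\omega_s},\cC^\sigma)\leq\alpha$ and $\sum_s|\gamma_s|\leq1$. Replacing each $u_{\omega_s}$ by its approximation adds an error of at most $2M\alpha$. Together with $v+\sP_1u$, the resulting array has all its blocks in $\cC'$. Thus $\dist(Tf,\cC')\leq\alpha'$.
\end{proof}

\begin{lemma}[Tree layer]\label{lemma tree step}
Assume that $\F\subseteq\T^{\ell-1}$ is $\alpha$-compressible, where $1/N\leq\alpha\leq1$. Let $1\leq i\leq j$, let $M\in[2,R_{i+1}]$ be a power of two, and $S$ a positive integer. Then $\B(\F)$ is $\alpha'$-compressible for
\begin{equation}\label{eq tree step}
\alpha'=\frac4M+4N_{i+1}\sqrt{\frac{\ell M^3}S}+(4S+16M^2)\sqrt\alpha.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cC$ be the thin set for $\F$, and let $\sH=\sH_i\sH_{i+1}$. The map $\mathrm{Id}-\sH=\sP_i+\sH_i\sP_{i+1}$ has rank at most $4N/M$ on $\R^I$. So
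\[
\cC'=\range(\mathrm{Id}-\sH)+\sH\big(\underbrace{\cC^\sigma+\dots+\cC^\sigma}_{S\text{ terms}}\big)
\]
is $(4/M+4S\sqrt\alpha)$-thin.

It suffices to consider a finite absolutely convex combination $f$ of functions $\sigma(g)$ with $g\in\F$. We sample $S$ terms as before and bound the variance in the Hilbert norm $\|\cdot\|_2$ by Lemma \ref{lemma filter}. This gives $g_1,\dots,g_S\in\F$ and coefficients with $\sum_s|\gamma_s|\leq1$ such that
\[
\Big\|\sH Tf-\sum_{s=1}^S\gamma_s\,\sH T\sigma(g_s)\Big\|\leq4N_{i+1}\sqrt{\frac{\ell M^3}S}.
\]
One of $i$ and $i+1$ is even, so $\sH$ annihilates arrays which do not depend on $\theta$. By Lemma \ref{lemma activation},
\[
\dist\big(\sH T\sigma(g_s),\,\sH\cC^\sigma\big)\leq4M^2(\alpha+3/N)\leq16M^2\alpha.
\]
Thus $\dist(Tf,\cC')\leq\alpha'$.
\end{proof}

\begin{remark}
For \eqref{eq tree step} to be small, $\alpha$ must be much smaller than $1/R_{i+1}$, whereas $\alpha'\geq4/R_{i+1}$. So Lemma \ref{lemma tree step} can be used only once for each $i$. This is how the grid counts tree layers.
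\end{remark}

\begin{theorem}[Compression Theorem]\label{theorem compression}
Let $j\geq0$, $L\geq1$ and $0<\eps\leq1/2$, and let $\Phi$ be a gauge. There is a grid on which $\F^{j,L}_\Phi$ is $\eps$-compressible and $N\geq1/\eps$. If $\Phi(t)=t^q$, we can achieve $N\leq\eps^{-C}$ with $C=C(j,L,q)$.
\end{theorem}

\begin{proof}
We choose the parameters from the output towards the input.

\textbf{Tree layers.} Set $\alpha_j=\eps$. For $i=j,\dots,1$, assume that $\alpha_i$ and $R_{i+2},\dots,R_{j+1}$ have been chosen. Let $R_{i+1}=M$ be the least power of two which is at least $12/\alpha_i$ and, if $i<j$, at least $2R_{i+2}$. This determines $N_{i+1}$. Consider \eqref{eq tree step} with $\ell=L+i$ and $\alpha=\alpha_{i-1}$. Choose first $S$ and then $\alpha_{i-1}\in(0,\alpha_i]$ so that its second and third terms are at most $\alpha_i/3$ each. At the end of this procedure, $\alpha_0$ and $N_2$ are fixed.

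\textbf{Uniformly integrable layers.} Set $\beta_L=\alpha_0$. For $\ell=L-1,\dots,0$, consider \eqref{eq hilbert step} with $\alpha=\beta_\ell$. Choose a power of two $M=M_\ell$, then $A$, then $S$, and finally $\beta_\ell\in(0,\beta_{\ell+1}]$ so that each of its three terms is at most $\beta_{\ell+1}/3$. This is possible since $\tau(A)\to0$.

\textbf{The first two digits.} No choice so far depends on $R_0$ or $R_1$. Let $R_0=R_1$ be the least power of two which satisfies \eqref{eq radices} and is at least as large as $1/\beta_0$ and all $M_\ell$. Then all $\alpha_i$ and $\beta_\ell$ lie in $[1/N,1]$.

By \eqref{eq base}, $\Q^0_\Phi$ is $\beta_0$-compressible. By Lemma \ref{lemma hilbert step} and induction, $\Q^\ell_\Phi$ is $\beta_\ell$-compressible for $\ell\leq L$. By Lemma \ref{lemma tree step} and induction, $\F^{i,L}_\Phi$ is $\alpha_i$-compressible for $i\leq j$.

If $\Phi(t)=t^q$, then $\tau(A)=A^{1-q}$. Each of the quantities $M$, $A$, $S$, $1/\alpha_i$ and $1/\beta_\ell$ can then be chosen below a fixed polynomial in those chosen before it. There are $O(j+L)$ choices, so $N$ is at most a power of $1/\eps$.
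\end{proof}

\section{Separation}\label{section separation}

\subsection{Trees which realize every pattern}

We build a decision tree which reads one digit in each layer. The grid was designed so that every digit contributes the same amount to the path-norm.

\begin{lemma}\label{lemma construction}
Consider any grid from Section \ref{section compression} and any $\xi\in\{0,1\}^I$. There is a network $f$ with $j+2$ hidden layers, at most $C_jN^4$ neurons and path-norm proxy at most $17(j+2)$ such that $Tf=\xi/p$ on every block.
\end{lemma}

\begin{proof}
\textbf{Reading a digit.} We first construct networks $c_{i,v}$ with one hidden layer, for $0\leq i\leq j+1$ and $0\leq v<R_i$, with the following properties. They vanish at the origin, the array $Tc_{i,v}$ is the indicator of the grid points whose $i$-th digit is $v$, and for fixed $i$ their path-norm proxies add up to at most $16p/N_{i+1}$.

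For odd $i$, we use the functions
\[
2\,\sigma(x_1-2^{-k'-1})-\sigma(x_1-2^{-k'}).
\]
Such a function has path-norm proxy at most $5$, and its blow-up is $1_{\{k\leq k'\}}$. So the indicator of a cell of level $i$ costs at most $10$, and there are $p/N_{i+1}$ cells.

For even $i$, let $\vartheta$ be the smallest element of a cell of level $i$, and consider
\[
\frac2{h_i}\Big[\sigma\big(x_2-(\vartheta-h_i/2)\,x_1\big)-\sigma\big(x_2-\vartheta x_1\big)\Big].
\]
Its path-norm proxy is at most $8/h_i$. Because of the gaps between the cells, its blow-up equals $1_{\{\theta\geq\vartheta\}}$ on the grid. So the indicator of a cell costs at most $16/h_i$, and all cells together cost at most $16m_i/h_i=16p/N_{i+1}$.

In both cases, $c_{i,v}$ is the sum over the cells in which the $i$-th digit is $v$.

\textbf{Combining the digits.} Let $\zeta$ be a $\{0,1\}$-valued function of the digits $0,\dots,i$. Define recursively
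\[
f_\zeta=\sum_{v<R_0}\zeta(v)\,c_{0,v}\quad\text{if }i=0,\qquad f_\zeta=\sum_{v<R_i}\sigma\big(f_{\zeta(\cdot,v)}+c_{i,v}-x_1\big)\quad\text{if }i\geq1.
\]
To align the depths, we pass $c_{i,v}$ and $x_1$ through additional neurons with weight $1$. This changes neither their path-norm proxies nor their values at the origin and the points $x_{k,\theta}$, where they are non-negative. Then $f_\zeta$ has $i+1$ hidden layers and vanishes at the origin. Since $\sigma(s+t-1)=st$ for $s,t\in\{0,1\}$, induction shows that $Tf_\zeta=\zeta$ on every block.

Let $\Gamma_i$ be the largest path-norm proxy of $f_\zeta$ over all such $\zeta$. Then $N_1\Gamma_0\leq16p$ and
\[
\Gamma_i\leq R_i\Gamma_{i-1}+\frac{16p}{N_{i+1}}+R_i,\qquad\text{so}\qquad N_{i+1}\Gamma_i\leq N_i\Gamma_{i-1}+17p.
\]
Hence $\Gamma_{j+1}\leq17(j+2)p$, and we take $f=f_\xi/p$. Each $c_{i,v}$ needs to be computed only once. So the first hidden layer has at most $4(j+2)p+1$ neurons, and every other layer has at most $2N+1$.
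\end{proof}

\subsection{Proof of the Separation Theorem}

\begin{proof}[Proof of Theorem \ref{main theorem}]
\textbf{First claim.} A finite sum $c+\sum_sa_s\sigma(g_s)$ with $g_s\in\T^0$ and $\sum_s|a_s|\leq1$ has the form \eqref{eq layer}, with masses proportional to $|a_s|$ and a weight of modulus at most $1$. Hence $\T^1\subseteq\overline{\Q^1_\Phi}$.

Every $\Phi$-layer is symmetric, and $\frac12g=\frac12\sigma(g)-\frac12\sigma(-g)$. Hence $\Q^\ell_\Phi\subseteq2\,\Q^{\ell+1}_\Phi$. By homogeneity, $2^{1-L}\T^{j+1}\subseteq\F^{j,L}_\Phi$.

\textbf{A finite obstruction.} Fix $L$, write $\F=\F^{j,L}_\Phi$, and let $0<\eps\leq1/4000$. On the grid from Theorem \ref{theorem compression}, the class $\F-\F$ is $2\eps$-compressible, with some thin set $\cC$. Choose $\xi$ for $\cC$ by Lemma \ref{lemma thin}, and let $f_\eps$ be the network from Lemma \ref{lemma construction}.

Since $\cC$ is invariant under scaling, we have $\dist(Tf_\eps,\cC)\geq1/8$. On the other hand, $\dist(Tg,\cC)\leq2t\eps$ for all $g\in t(\F-\F)$. Therefore
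\begin{equation}\label{eq obstruction}
\|f_\eps\|_{Y^{j+2}}\leq17(j+2),\qquad\text{but}\qquad f_\eps\notin t(\F-\F)\quad\text{for }t<\frac1{16\eps}.
\end{equation}

\textbf{Second claim.} The set $Y^{j+2}\cap t\F$ is closed in $Y^{j+2}$. If it had an interior point, then $t(\F-\F)$ would contain a ball of $Y^{j+2}$ around the origin. This contradicts \eqref{eq obstruction} for small $\eps$.

As $\F$ is star-shaped, it suffices to consider integers $t$. The union of these sets over $t$ and $L$ is thus meagre, and by Baire's theorem its complement is dense.

\textbf{Third claim.} If $\Phi(t)=t^q$, then $f_\eps$ has at most $\eps^{-C'}$ neurons for some $C'=C'(j,L,q)$. Take $\eps=n^{-1/C'}$ and the network $f_\eps/(17(j+2))$. Since $0\in\F$, \eqref{eq obstruction} proves the claim for any $c<1/C'$.
\end{proof}

\section{Consequences for training}\label{section training}

Let $\Phi(t)=t^2$, and fix a target $f^*\in Y^2$ which lies in $\W^{0,L}_\Phi$ for no $L$. By Theorem \ref{main theorem}, a generic countably wide network with two hidden layers has this property. Such a target is a uniform limit of finite networks with bounded path-norm. It cannot be approached with a bounded weight decay penalty, even if the architecture is allowed to change.

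\begin{corollary}
Let $f_n$ be finite fully connected ReLU networks of arbitrary widths and depths, with arbitrary biases. If $f_n\to f^*$ in $L^2(K)$, then the sum of the squared weights of $f_n$, not counting biases, tends to infinity.
\end{corollary}

\begin{proof}
Assume that the sum is at most $C$ along a subsequence. At depth $L$, the product of the Frobenius norms is then at most $(C/(L+1))^{(L+1)/2}$. By Remark \ref{remark frobenius}, the subsequence is uniformly Lipschitz, so it converges uniformly.

If the depths are unbounded, the Lipschitz constants tend to zero along a further subsequence, and $f^*$ is constant. Otherwise some depth $L$ occurs infinitely often, and $f^*\in\W^{0,L}_\Phi$. Both cases contradict the choice of $f^*$.
\end{proof}

In \cite[Section 5]{EW}, gradient flow is shown to converge slowly for some Lipschitz targets, with an exponent that deteriorates as the depth grows. The next statement concerns a target in $\W^2$, and its exponent is the same for all depths. We assume that a solution is given and use only its energy inequality.

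\begin{corollary}
Let $\Risk(a)=\|f_a-f^*\|_{L^2(K)}^2$. Let $a(t)$, $t\geq0$, be a locally absolutely continuous curve of Hilbert weights of any depth such that
\[
\int_s^t\|\dot a(r)\|_{L^2}^2\,\d r\leq\Risk(a(s))-\Risk(a(t))\qquad\text{for }s\leq t.
\]
Then $\limsup_{t\to\infty}t^\gamma\,\Risk(a(t))=\infty$ for every $\gamma>1$.
\end{corollary}

\begin{proof}
By the Cauchy--Schwarz inequality, $\|a(2t)-a(t)\|_{L^2}^2\leq t\,\Risk(a(t))$. If $\Risk(a(t))=O(t^{-\gamma})$ with $\gamma>1$, then the sequence $a(2^n)$ is bounded. By Lemma \ref{lemma normal form}, the functions $f_{a(2^n)}$ lie in a fixed multiple of $\Q^L_\Phi$. They converge to $f^*$ in $L^2(K)$ and hence uniformly, which is impossible.
\end{proof}

\section{Conclusion}\label{section conclusion}

The weights of a Barron function can always be chosen bounded. From the second hidden layer on, the path-norm admits functions for which no given superlinear integrability of the weights can be reached at any depth. The threshold is the same for all depths, all gauges and all dimensions $d\geq2$: uniformly integrable layers can stand in for the lowest layer of a neural tree, and not for the lowest two.

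Our arguments leave the following questions unanswered.

\begin{enumerate}
\item The exponent $c$ in Theorem \ref{main theorem} decreases rapidly with $L$ in our proof. Can it be chosen independently of $L$ for Hilbert weights? We also have not excluded limits in which the depth tends to infinity while the \emph{product} of the Frobenius norms stays bounded.
\item The finite examples use scales as small as $2^{-p}$. The bound $n^c$ therefore concerns exact representation and limits, not approximation at moderate accuracy. Is there an example with two hidden layers for which a polynomial gap persists at inverse polynomial accuracy?
\item In a hybrid space, the tree layers sit on top. How many tree layers can be replaced if uniformly integrable layers may also be inserted between them?
\item Our examples are countably wide, so they say nothing about the second inclusion in \eqref{eq chain}. Is $\W^2$ contained in $X^L$ for some $L$?
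\end{enumerate}

\end{document}
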